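# Short Proofs of the Simon–Wojtczak Bounds on Local Search in Coordination Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simon and Wojtczak (IJCAI 2016) showed that several classes of coordination games on directed graphs have an improvement path of polynomial length from every joint strategy. The classes are weighted simple cycles with bonuses on at most two nodes, weighted open chains and unweighted closed chains of cycles without bonuses, and unweighted partition-cycles with bonuses. For these simple cycles and for the unweighted chains they also obtained polynomial coalitional improvement paths. We give short, self-contained proofs of all these bounds. The main simplification concerns chains, where we follow only two nodes of each cycle and count their moves directly. For a weighted open chain of $m$ cycles with at most $n$ nodes each and no bonuses, this also lowers the bound from $\mathcal O(nm^3)$ to $\mathcal O(nm^2)$.

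## 1 Introduction

A natural way to look for a pure Nash equilibrium is to let the players improve their strategies one at a time. In a finite potential game this succeeds in any order [4]. In a *weakly acyclic* game [7] it succeeds from every starting point if the improvements are chosen suitably. One then wants a simple rule for choosing them and a polynomial bound on their number.

We consider this question for coordination games on directed graphs [2]. Each node picks a colour from its own list and is rewarded for every in-neighbour with the same colour, possibly with a bonus for the colour itself. These games need not have a Nash equilibrium. The main result of Simon and Wojtczak [6], collected in their Table 1, is that short improvement paths exist on several classes of graphs built from cycles. We give a simpler proof of that result.

**Related work.** On undirected graphs the games have an exact potential [1]. Directed acyclic graphs and unweighted simple cycles were settled in [2].

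Most of the work in [6] goes into chains of cycles. There each cycle is solved as a game with bonuses, and the resulting paths are composed using a lexicographic progress measure. Weighted chains need two further lemmas, a decomposition into blocks and a second composition argument. Closed chains need an analysis of the new colours that appear while an update travels round the chain.

The journal version [3] reworks unweighted open chains, again with a progress measure. It obtains improvement paths of length $3nm^3$ and coalitional improvement paths of length $4nm^4$. We know of no other proofs for chains or partition-cycles.

**Our contributions.** We prove the bounds in Table 1. They include every bound in Table 1 of [6], apart from the row on acyclic graphs, which is quoted there from [2].

| Graph class | improvement path | c-improvement path |
|---|---|---|
| weighted simple cycles, bonuses on at most two nodes | $\mathcal O(n)$ [Thm. 4] | $\mathcal O(n)$ [Thm. 6] |
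| open chains of cycles | $\mathcal O(nm^2)$ [Thm. 7] | $\mathcal O(nm^3)$ [Thm. 9] |
| closed chains of cycles | $\mathcal O(nm^2)$ [Thm. 8] | $\mathcal O(nm^3)$ [Thm. 9] |
| weighted open chains of cycles | $\mathcal O(nm^2)$ [Thm. 7]; $\mathcal O(nm^3)$ in [6] | – |
| partition-cycles | $\mathcal O(n(n-k))$ [Thm. 10] | – |
| partition-cycles with bonuses | $\mathcal O(kn(n-k))$ [Thm. 10] | – |

*Table 1: Path lengths achievable from every joint strategy. Weights and bonuses are present only where mentioned. A chain has $m$ cycles of at most $n$ nodes each. The other graphs have $n$ nodes, and $k$ is the size of the top part of a partition-cycle. A dash marks a case left open in [6] and not treated here.*

For chains we replace each path between shared nodes by the one colour it delivers. On an open chain, a fixed priority rule then makes each shared node move at most six times more often than its right neighbour. This single count covers all weights, including ties. It uses no theorem about simple cycles, no blocks and no progress measure. A second count reduces closed chains to open ones.

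Several ideas come from [6]. They include working from the left end of a chain, and the observation that a well-supported shared node shields everything to its left (a *break point* in [6]). The arguments for coalitions and for partition-cycles are shortened versions of those in [6]. What is new is Lemma 1 and the counting arguments built on it. Everything we use is proved below.

**Structure of the paper.** Sections 2 and 3 contain the definitions and two lemmas. Simple cycles, chains and partition-cycles are treated in Sections 4, 5 and 6.

## 2 Preliminaries

Consider a finite strategic game with payoff functions $p_i$. Player $i$ is ***satisfied*** in a joint strategy $s$ if $s_i$ is a best response to the strategies $s_{-i}$ of the others. A change of joint strategy ***upsets*** a player who was satisfied before it and is not afterwards. If all players are satisfied, $s$ is a ***Nash equilibrium***.

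A joint strategy $s'\ne s$ is a ***profitable deviation*** from $s$ if $p_i(s')>p_i(s)$ for every member of the coalition $\{i : s'_i\neq s_i\}$. If there is no such $s'$, then $s$ is a ***strong equilibrium***.

A ***c-improvement path*** is a maximal sequence of profitable deviations. An ***improvement path*** is a maximal sequence of profitable deviations by single players. When finite, they end in a strong equilibrium and a Nash equilibrium respectively. As in [3], a game ***ensures*** paths of length $L$ if a path of at most $L$ steps starts at every joint strategy.

## 3 Coordination games on directed graphs

The players are the nodes of a finite directed graph without self loops. Each edge $j\to i$ has a weight $w_{j\to i}\ge 0$. Node $i$ chooses from a finite non-empty set $C(i)$ of ***colours*** and has a ***bonus*** $\beta(i,c)\in\mathbb N$ for each colour $c$. Its payoff is

$$p_i(s)=\beta(i,s_i)+\sum_{j\to i,\ s_j=s_i}w_{j\to i}.$$

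The graph is *unweighted* if all weights are 1. A node has *no bonuses* if all its bonuses are 0.

In Sections 4 and 5 we designate some nodes as ***junctions***, in such a way that the graph splits into ***links***. A link is a directed path from one junction to a different junction. Its inner nodes are not junctions, have in-degree and out-degree one, and have no bonuses. A link ending in $v$ ***delivers*** the colour of the node just before $v$. The colours delivered to $v$ are its ***inputs***.

To ***settle*** a link, visit its inner nodes in order and let each unsatisfied one switch, necessarily to the colour of its predecessor. In a ***move***, an unsatisfied junction switches to a best response, and then the links leaving it are settled.

Our improvement paths first settle all links and then consist of moves. We look at the game only between moves. At those times all inner nodes are satisfied, so it is enough to satisfy the junctions.

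**Lemma 1.**

*(a) A move of $u$ to the colour $c$ leaves $u$ satisfied. Only links leaving $u$ can change what they deliver, and only to $c$.*

*(b) Suppose that a link leaving $u$ delivers $d$, and that what it delivers has changed at least once since the initial settling. Then $d\in C(u)$, and the link delivers $d$ whenever $u$ has colour $d$.*

*Proof.* (a) A satisfied inner node is upset only when its predecessor switches, and it then copies the predecessor. So the nodes that switch form an initial segment of each link leaving $u$, and they all take $c$. The inputs of $u$ do not change.

(b) At the last change, $u$ and all inner nodes of the link switched to $d$. Hence $d$ is available to all of them, and each inner node has an incoming edge of positive weight. A satisfied inner node therefore has colour $d$ whenever its predecessor does. ∎

**Example 2.** Take a link $u\to x\to v$ with $C(u)=\{a,b\}$ and $C(x)=\{a,d\}$. If $u$ starts with $b$ and $x$ with $d$, the link delivers a colour that $u$ cannot play. Once $u$ moves to $a$ the link delivers $a$, and it keeps doing so if $u$ returns to $b$. ∎

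For coalitions we need one more fact, which is Lemma 2 of [6]. We repeat its proof.

**Lemma 3.** *In a profitable deviation $s'$ from a Nash equilibrium $s$, every deviating node has a deviating in-neighbour with the same new colour. Hence all nodes of some simple cycle deviate to one colour.*

*Proof.* Suppose the deviating node $i$ has no such in-neighbour. Then every in-neighbour coloured $s'_i$ in $s'$ already has this colour in $s$. So $p_i(s'_i,s_{-i})\ge p_i(s')>p_i(s)$, a contradiction. Following such in-neighbours backwards gives the cycle. ∎

## 4 Simple cycles

A weighted cycle with bonuses on three nodes may have no Nash equilibrium [6, Example 4]. With two such nodes, five moves are enough.

**Theorem 4.** *A coordination game on a weighted simple cycle of $n$ nodes, with bonuses on at most two nodes, ensures improvement paths of length $6n$.*

*Proof.* Take two junctions, including all nodes with bonuses. For each of them fix a *favourite* colour, namely an available colour of largest bonus. The input or the favourite is always a best response, and we let the junctions move only to these.

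By Lemma 1(a) the junctions move alternately. From the third move on, the mover has just been upset, so its input is the colour of the other junction. If it copies this input, the other junction stays satisfied and the path ends. Otherwise it takes its favourite. The third and fifth moves are successive moves of one junction, so they cannot both be to its favourite. Thus there are at most five moves. Each of them, and the initial settling, takes at most $n$ steps. ∎

**Corollary 5.** *A coordination game with arbitrary bonuses on a simple cycle of $n$ nodes, with at most two edges of weight above 1, ensures improvement paths of length $8n$.*

*Proof.* Call a node *light* if its incoming edge has weight at most 1. Since bonuses are integers, a light node always has a best response among its colours of largest bonus. Go round the cycle twice and let unsatisfied nodes switch to best responses, of this kind if the node is light.

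In the second round only the node being visited can be unsatisfied. So we reach a Nash equilibrium, or every node switches. In the latter case restrict each light node to its colours of largest bonus and drop its bonus, which is now constant. Theorem 4 applies to the restricted game, and a Nash equilibrium of that game is one of the original game. ∎

**Theorem 6.** *On a weighted simple cycle with bonuses, at most one profitable deviation is needed to pass from a Nash equilibrium to a strong equilibrium. Hence the games of Theorem 4 and Corollary 5 ensure c-improvement paths of length $\mathcal O(n)$.*

*Proof.* Let $s$ be a Nash equilibrium that is not strong. Among the profitable deviations from $s$, choose $s'$ with the largest sum of payoffs. By Lemma 3, all nodes deviate to one colour. A node $i$ that then switches alone to another colour $x$ earns $\beta(i,x)\le p_i(s)<p_i(s')$, so $s'$ is a Nash equilibrium.

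By Lemma 3 again, a profitable deviation from $s'$ would raise every payoff. It would then also be a profitable deviation from $s$, contrary to the choice of $s'$. ∎

## 5 Chains of simple cycles

A ***chain*** consists of edge-disjoint simple cycles $\mathcal C_1,\dots,\mathcal C_m$, each with at least 3 and at most $n$ nodes. The cycle $\mathcal C_j$ contains two distinct junctions $v_{j-1}$ and $v_j$, and none of its other nodes belongs to another of the $m$ cycles. In an ***open*** chain $v_0,\dots,v_m$ are distinct, so $v_0$ and $v_m$ are arbitrarily chosen unshared nodes of the end cycles. In a ***closed*** chain $m\geq 2$, the nodes $v_1,\dots,v_m$ are distinct and $v_0=v_m$.

There are no bonuses in this section. Each $\mathcal C_j$ consists of two links, one in each direction. The initial settling takes at most $nm$ steps and a move takes at most $2n$. So it suffices to reach a Nash equilibrium in $\mathcal O(m^2)$ moves.

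**Theorem 7.** *A coordination game without bonuses on a weighted open chain ensures improvement paths of length $\mathcal O(nm^2)$.*

*Proof.* Write $j$ for $v_j$. Let $\ell_j$ and $r_j$ be the inputs of $j$ that come from $j-1$ and $j+1$, and let $a_j$ and $b_j$ be the weights of the corresponding edges into $j$. A colour $c$ then earns $j$ the payoff

$$a_j\,[c=\ell_j]+b_j\,[c=r_j].$$

For the missing inputs $\ell_0$ and $r_m$ we use a fixed colour available to nobody, with $a_0=b_m=0$.

*Always move the unsatisfied junction of least index.*

A move gives the mover a positive payoff, so it copies an input. Call a move of $j$ a *left move* if the new colour is $\ell_j$. A left move *fails* if $j$ has a next move and $\ell_j$ has a different value at the time of that move.

**Claim.** *At most two left moves of $j$ fail.*

Suppose the second failing move is to the colour $d$, and let $s$ be the joint strategy just before the next move of $j$. The first failure involved a change of $\ell_j$, so Lemma 1(b) applies to $d$. It gives $d\in C(j-1)$ and, since $\ell_j\ne d$ in $s$, also $s_{j-1}\neq d$.

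By our rule, the junctions $0,\dots,j-1$ are satisfied both just before the failing move and in $s$. Their only input from the rest of the chain is $r_{j-1}$. As $\ell_j$ changed, $j-1$ moved in between, so the failing move must have upset $j-1$. Hence $b_{j-1}>0$, and the move set $r_{j-1}$ to $d$, which is still its value in $s$.

So $j-1$ is satisfied in $s$ with a colour other than $d$, although $d$ would earn it at least $b_{j-1}>0$. This forces $s_{j-1}=\ell_{j-1}$ and $a_{j-1}\ge b_{j-1}$. But then no change of $r_{j-1}$ can upset $j-1$. Thus the junctions $0,\dots,j-1$ never move after $s$, the input $\ell_j$ never changes again, and there is no third failure. This proves the claim.

Now take any finite initial part of the sequence of moves. Let $M_j$ be the number of moves of $j$ in it, with $M_{m+1}=0$. Consider the pairs of successive moves of $j$. At most $M_{j+1}$ pairs have a move of $j+1$ between them. In every other pair $r_j$ is the same at both moves, so $\ell_j$ is different. There are two cases.

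- The first move of the pair is a left move. Then it fails, so there are at most two such pairs.
- The first move is not a left move. Then $j$ takes $r_j$ and later gives it up, so the second move is a left move and $a_j>b_j$. With these weights $j$ is satisfied whenever it agrees with $\ell_j$, so each of its left moves, except possibly the last, fails. There are therefore at most three such pairs.

Hence $M_j\le M_{j+1}+6$, and there are at most $3(m+1)(m+2)$ moves in total. ∎

**Closed chains.** A weighted closed chain may have no Nash equilibrium [6, Example 12]. Unit weights give us two facts. A junction that agrees with one of its inputs is satisfied. For an unsatisfied junction, every available input is a best response.

**Theorem 8.** *A coordination game without bonuses on an unweighted closed chain ensures improvement paths of length $\mathcal O(nm^2)$.*

*Proof.* In each move a junction $v$ copies its input $d$ in one of its two cycles, say $\mathcal C$. If both inputs equal $d$, we designate one of them as the copied one. Let $u$ be the other junction of $\mathcal C$, and let $w$ be the other junction of the second cycle of $v$. (For $m=2$ we have $u=w$.)

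The move *backfires* if it changes the input of $u$ in $\mathcal C$ and leaves $u$ unsatisfied. Both links of $\mathcal C$ then deliver $d$, and there are two cases.

- If $d\in C(u)$, let $u$ move to $d$. Now $u$ and $v$ both agree with their inputs in $\mathcal C$, so no node of $\mathcal C$ can ever be upset again. Fix $u$ and $v$ at $d$ and delete the rest of $\mathcal C$. What remains is an open chain, and Theorem 7 completes the path.
- If $d\notin C(u)$, then by Lemma 1(b) the copied input has never changed. So $v$ has not copied it before, since it would have stayed satisfied. This case therefore occurs at most once for each of the $2m$ links.

It remains to reach a Nash equilibrium or the first case within $\mathcal O(m^2)$ moves. We group the moves into *runs*. A run starts with a move of any unsatisfied junction. It ends with the first move that backfires or upsets no junction. Any other move upsets only $w$, by delivering $d$ to it. We then let $w$ move next, copying this input if $d\in C(w)$.

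A run has at most $m$ moves. Indeed, as long as $d$ is copied, the movers are distinct. If $d\notin C(w)$, then $w$ is a new mover and copies its other input, so the run could continue only with $v$. But $v$ still agrees with the input it copied. (For $m=2$ the move of $w$ may change that input, but if this upsets $v$ the move backfires.) So the run ends.

Every move satisfies its mover. Every move of a run except the last upsets exactly one junction. The last upsets none, or at most two if it backfires. So the number of unsatisfied junctions falls in a run without a backfire, and rises by at most one in a run with a backfire. This number is initially at most $m$. Before the first case occurs, there are thus at most $2m$ runs with a backfire and at most $3m$ without. ∎

**Strong equilibria.** As in [6], we alternate between improvement paths and coalition deviations.

**Theorem 9.** *A coordination game without bonuses on an unweighted open or closed chain ensures c-improvement paths of length $\mathcal O(nm^3)$.*

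*Proof.* Reach a Nash equilibrium by Theorem 7 or 8. If it is not strong, make any profitable deviation and repeat.

A unicoloured simple cycle $Q$ stays unicoloured under every profitable deviation. Indeed, a deviating node of $Q$ already had payoff at least 1, so it must get 2. Its predecessor on $Q$ then deviates to the same colour, and so on round $Q$.

The chain has at most $m+2$ simple cycles: the $\mathcal C_j$ and, if it is closed, two cycles through all the junctions. So at most $m+2$ deviations create a new unicoloured cycle.

By Lemma 3, any other deviation from a Nash equilibrium recolours an already unicoloured cycle $Q$, say to $c$, and gives all its nodes payoff 2. Every $\mathcal C_j$ has a node of in-degree one, so $Q$ is a cycle through all the junctions. By Lemma 3, the deviating inner nodes also took $c$. The other inner nodes were satisfied before the deviation, so settling the links now spreads only $c$. The result is a Nash equilibrium in which every junction has the largest possible payoff 2. It is strong by Lemma 3, because every cycle contains a junction.

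Thus $m+3$ coalition deviations suffice, with $\mathcal O(nm^2)$ steps before and after each. ∎

The deviations can be found in polynomial time by computing a maximal coalition for each colour, as in [5]. For a colour $c$, start with all nodes that could switch to $c$. Repeatedly discard a node that would not gain if all remaining nodes switched. A non-empty remainder can profitably deviate. Conversely, the nodes that take $c$ in some profitable deviation are never discarded.

## 6 Cycles with cross-edges

A ***partition-cycle*** is a cycle $1\to2\to\dots\to n\to1$ together with *cross-edges*. These lead from the top part $V_T=\{1,\dots,k\}$ to the bottom part $V_B=\{k+1,\dots,n\}$, where $1\le k<n$. In this section "predecessor" refers to the cycle. We use the tie-breaking rule and the growing suffix from [6], and treat games with and without bonuses together.

**Theorem 10.** *Consider a coordination game on a partition-cycle whose cycle edges have weight 1 and whose cross-edges have non-negative integer weights. It ensures improvement paths of length $\mathcal O(kn(n-k))$, and of length $\mathcal O(n(n-k))$ if there are no bonuses.*

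*Proof.* The *score* of $c\in C(i)$ is $\beta(i,c)$ plus the weight of the cross-edges into $i$ from nodes coloured $c$. Call a colour of largest score *leading*. The payoff of a colour is its score, plus 1 if the predecessor has that colour. Scores are integers, so some leading colour is always a best response. A node that holds a leading colour can gain only by copying its predecessor.

We proceed in rounds. Each round visits $1,\dots,n$ in order and switches each unsatisfied node to a leading best response. The only backward edge is $n\to1$, so the first round in which $n$ does not switch ends in a Nash equilibrium.

Call a round after the first *plain* if all nodes of $V_T$ that switch in it take the colour that $n$ had at its start. After the first round, a node of $V_T$ switches only if its predecessor has switched since the node's previous visit. So a round is plain if all nodes of $V_T$ that switch in it held leading colours. Without bonuses this is always so. With bonuses, scores in $V_T$ are constant, so each of these nodes holds a leading colour from its first switch onwards. Hence at most $k$ rounds after the first are not plain.

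For a round $t$ in which $n$ switches, say to $c$, let $X_t$ be the longest final segment of $V_B$ whose nodes all switch to $c$ in that round. Suppose that round $t+1$ is plain and that $n$ switches again, to $d\ne c$. We show that $|X_{t+1}|>|X_t|$.

Let $i\in X_t$. Between the visits to $i$ in the two rounds, nodes of $V_T$ switch only to $c$. So $c$ is still leading for $i$, and it is still a best response unless the predecessor of $i$ has just switched. Thus $i$ can switch in round $t+1$ only by copying a predecessor that has just switched. Working backwards from $n$, all nodes of $X_t$ and the node before them switch to $d$. That node is not in $V_T$, because $d\ne c$. Hence $|X_{t+1}|>|X_t|$.

Since $1\le|X_t|\le n-k$, node $n$ switches in at most $(k+1)(n-k)$ rounds, and in at most $n-k$ rounds if there are no bonuses. Each round has at most $n$ steps. ∎

## 7 Conclusions

We have reproved the bounds of [6] for simple cycles, chains of cycles and partition-cycles, and saved a factor of $m$ for weighted open chains without bonuses. All the schedules are explicit. Given the decomposition of the graph, the equilibria at the ends of the paths in Table 1 can therefore be computed in polynomial time.

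We have not addressed c-improvement paths on weighted open chains or on partition-cycles, which [6] leaves open. The proof of Theorem 9 does not carry over to them, since it uses both unit weights and in-degree at most two to keep a unicoloured cycle intact.
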